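# Local Convergence of the Inexact Newton Method with a Fixed Relative Frank–Wolfe Gap Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact variable metric method of Gonçalves, Gonçalves and Menezes accepts a point for its quadratic subproblem once the Frank–Wolfe gap is at most $\theta^2$ times the squared step. We ask how fast its Newton instance converges if $\theta\in(0,1)$ is never decreased. We work on an arbitrary closed convex set, near a stationary point where the Hessian is Lipschitz and positive definite. With Armijo parameter below $1/2$ and line search memory at least two, all local runs converge Q-quadratically if and only if the point is nondegenerate and lies in the relative interior of a quasi-polyhedral face. On polyhedra, this is strict complementarity. The worst error of an acceptable point is superlinearly small if and only if every blow-up of the projection at the limiting Newton point is an orthogonal projector. If the projection in the Hessian metric has a Jacobian $J$ there, the worst-case one-step factor is exactly $\theta\chi/(1-\theta\chi)$, where $\chi^2$ is the largest eigenvalue of $2J(I-J)$. For strongly convex problems on compact sets, superlinear behavior that survives all small linear perturbations is necessarily quadratic.

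**Keywords:** Convex-constrained optimization; inexact Newton method; Frank–Wolfe gap; forcing parameter; local convergence; metric projection.

## 1 Introduction

We study the problem

$$\min_{x\in C} f(x), \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $C\subseteq\mathbb R^n$ is a closed convex set with more than one point. A point $x_*\in C$ is stationary if $-\nabla f(x_*)$ belongs to the normal cone $N_C(x_*)$. A variable metric method moves from $x_k\in C$ towards an approximate solution $y_k\in C$ of

$$\min_{y\in C}\ Q_k(y):=\langle\nabla f(x_k),y-x_k\rangle+\tfrac12\|y-x_k\|_{B_k}^2, \tag{2}$$

where $B_k$ is positive definite and $\|d\|_{B}^2=\langle Bd,d\rangle$. Birgin, Martínez and Raydan [2] require $Q_k(y_k)\le\eta\,Q_k(\bar y_k)$, where $\bar y_k$ solves (2) and $\eta\in(0,1]$. Gonçalves, Gonçalves and Menezes [10] proposed instead the test

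$$\sup_{z\in C}\,\langle\nabla Q_k(y_k),y_k-z\rangle\le\theta_k^2\|y_k-x_k\|_{B_k}^2, \tag{3}$$

whose left-hand side is the Frank–Wolfe gap. They showed that limit points are stationary when $\sup_k\theta_k<1$; see [1, 9] for further global results with related tests. Their experiments use the constant value $\theta_k=0.9995$, even when $B_k$ is the Hessian. They give no local rate.

One would expect a constant tolerance to guarantee linear convergence at best. This is so for the test of [2], which always accepts $x_k+\eta(\bar y_k-x_k)$. For (3), the standard estimate says that a point with gap $\varepsilon$ lies within $\sqrt\varepsilon$ of $\bar y_k$ [10, (12)]. For Newton's method it gives the one-step factor $\theta/(1-\theta)$.

Accordingly, the superlinear results in [6, 11, 14] let the forcing terms tend to zero. Among Newton methods stopped by the Frank–Wolfe gap, that of Liu, Cevher and Tran-Dinh [15] has a linear local guarantee. Carderera and Pokutta [5] obtain quadratic convergence on polytopes under strict complementarity. Their tolerance is the fourth power of a scaled lower bound on $f(x_k)-f(x_*)$. Takahashi and Takeda [20] recently obtained quadratic convergence on all compact convex sets, with a rule that forces the gap below $\|\bar y_k-x_k\|^4$.

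Our goal is to determine what (3) guarantees when $B_k=\nabla^2f(x_k)$ and $\theta_k\equiv\theta\in(0,1)$. We assume that the Hessian is Lipschitz and positive definite near $x_*$. The answer depends on the geometry of $C$.

- All points accepted by (3) have quadratically small error exactly when $x_*$ is nondegenerate and lies in the relative interior of a quasi-polyhedral face. In particular, on polyhedra under strict complementarity, a second-order tolerance gives the same order of accuracy in the iterates as the fourth-order tolerances of [5, 20].
- They all have superlinearly small error exactly when every blow-up of the projection at $x_*-\nabla f(x_*)$ is an orthogonal projector.
- Where the projection is differentiable, we compute the exact worst-case one-step factor. Directions of zero or infinite curvature do not contribute to it.

We carry these facts through the nonmonotone line search of [10] and apply them to the two families of feasible sets tested there. For strongly convex objectives, we also show that polytopes are the only compact semialgebraic sets on which the superlinear case holds for almost every linear perturbation.

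Several ingredients have antecedents. Quasi-polyhedral faces were introduced by Burke and Moré [4] to study constraint identification. Linear growth of the gap function on polytopes under a complementarity condition goes back, as far as we know, to Dussault and Marcotte [7, 16]. The easy half of Proposition 2(b) is an estimate of that type. The limit sets in Proposition 3 are akin to the second-order subdifferentials of Hiriart-Urruty and Seeger [12], and Lemma 9 uses the transportation formula of [3]. We have not found the characterizations above, or the exact factor, in the literature.

Section 2 describes the method and analyzes it locally. Section 3 treats polyhedra, the spectrahedron and linear perturbations. Section 4 contains final remarks.

## 2 The inexact Newton method and its local convergence analysis

The following assumption is in force throughout.

**Assumption 1.** *The point $x_*$ is stationary for (1), the Hessian $\nabla^2f$ exists and is Lipschitz near $x_*$, and $H:=\nabla^2f(x_*)$ is positive definite.*

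For $y\in C$ and $w\in\mathbb R^n$, let $\Gamma(y,w):=\sup_{z\in C}\langle w,z-y\rangle$.

**Definition 1.** *Fix $\theta\in(0,1)$. For $x\in C$ near $x_*$, put $B_x=\nabla^2f(x)$ and $b_x=B_xx-\nabla f(x)$. The sets of $\varepsilon$-approximate solutions and of admissible points at $x$ are*

$$S_x(\varepsilon):=\{y\in C:\Gamma(y,b_x-B_xy)\le\varepsilon\},$$

$$\mathcal A(x):=\{y\in C:\Gamma(y,b_x-B_xy)\le\theta^2\|y-x\|_{B_x}^2\}.$$

*The worst admissible error is $R(x):=\sup\{\|y-x_*\|_H:y\in\mathcal A(x)\}$.*

Both sets contain the exact solution of the subproblem. The Newton instance of the method of [10] reads as follows.

**Algorithm 1.** Choose $x_0\in C$, $\theta\in(0,1)$, $\tau\in(0,1/2)$ and an integer $M\ge1$. For $k=0,1,\dots$:

1. Pick any $y_k\in\mathcal A(x_k)$ and put $d_k=y_k-x_k$. Stop if $d_k=0$.
2. Let $f_{\max}$ be the largest $f(x_j)$ with $\max\{0,k-M+1\}\le j\le k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
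$$f(x_k+\alpha d_k)\le f_{\max}+\tau\alpha\langle\nabla f(x_k),d_k\rangle. \tag{4}$$
3. Put $x_{k+1}=x_k+\alpha_kd_k$.

A *run* is any sequence generated in this way. Statements about rates concern infinite runs.

**Remark 1.** The algorithm is affine invariant. Unless stated otherwise, we therefore normalize

$$x_*=0,\qquad H=I,\qquad f(0)=0.$$

We write $v:=-\nabla f(0)$ and $N:=N_C(0)$, and we let $P$ be the Euclidean projection onto $C$. Thus $P(v)=0$.

Let $\iota_C$ be the indicator function of $C$ and put $\varphi:=\iota_C-\langle v,\cdot\rangle$. Both $\varphi$ and its conjugate $\varphi^*$ belong to the class $\mathcal G$ of closed convex functions $g:\mathbb R^n\to[0,\infty]$ with $g(0)=0$. Moreover,

$$\Gamma(y,v+z)=\varphi(y)+\varphi^*(z)-\langle y,z\rangle. \tag{5}$$

Hence the approximate solutions of the limiting subproblem form the compact convex set

$$S(\varepsilon):=S_0(\varepsilon)=\{y:\varphi(y)+\varphi^*(-y)+\|y\|^2\le\varepsilon\}. \tag{6}$$

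Put $r(\varepsilon):=\max\{\|y\|:y\in S(\varepsilon)\}$. Then $r$ is nondecreasing and $r(\varepsilon)\le\sqrt\varepsilon$. By convexity, $r(\varepsilon)/\varepsilon$ is nonincreasing.

We now introduce the geometric notions that govern the rate.

**Definition 2.** *A blow-up of $P$ at $u$ is a pointwise limit of maps $h\mapsto[P(u+t_jh)-P(u)]/t_j$ with $t_j\downarrow0$. The stationary point $x_*$ is called:*

- *flat, if there are a subspace $T$ and $\zeta>0$ such that $h\in C$ and $v+z\in N$ for all $h\in T$ and $z\in T^\perp$ of norm at most $\zeta$;*
- *asymptotically flat, if every blow-up of $P$ at $v$ is the orthogonal projector onto a subspace.*

**Remark 2.** (i) Flatness says that $v\in\operatorname{ri}N$ and that $x_*$ lies in the relative interior of a face of dimension $n-\dim N$. In the language of [4], $x_*$ is nondegenerate and this face is quasi-polyhedral.

(ii) We use three standard facts [18, Theorems 7.6, 7.17, 11.34, 12.32 and 12.35]:

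- Every sequence in $\mathcal G$ has a subsequence that epi-converges to a member of $\mathcal G$.
- If $g_j\to g$ epigraphically in $\mathcal G$, then $g_j^*\to g^*$ epigraphically and $\operatorname{prox}_{g_j}\to\operatorname{prox}_g$ locally uniformly.
- A member of $\mathcal G$ is determined by its proximal map.

Put $\varphi_t(y):=\varphi(ty)/t^2$. Then $(\varphi_t)^*(z)=\varphi^*(tz)/t^2$ and $\operatorname{prox}_{\varphi_t}(h)=P(v+th)/t$. So the blow-ups of $P$ at $v$ are exactly the maps $\operatorname{prox}_\psi$, where $\psi$ is an epi-limit of some $\varphi_{t_j}$ with $t_j\downarrow0$.

(iii) Consequently, $x_*$ is asymptotically flat iff every such $\psi$ is the indicator of a subspace. The map $P$ is directionally differentiable at $v$ iff $\psi$ is unique. It is differentiable iff, in addition, $\psi$ is a quadratic form on a subspace and $+\infty$ elsewhere. These properties of $\varphi$, like flatness, are preserved by linear changes of variables. All of them can therefore be tested in the original variables, using the Euclidean projection at $x_*-\nabla f(x_*)$.

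Our first step is to reduce the study of $R$ to that of $r$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $x\to0$ in $C$, and constants may depend on $\theta$.

**Proposition 1.** *For each $K>0$, the Hausdorff distance satisfies*

$$\operatorname{haus}\big(S_x(\varepsilon),S(\varepsilon)\big)=O(\|x\|^2)\quad\text{uniformly for }0\le\varepsilon\le K\|x\|^2. \tag{7}$$

*Moreover,*

$$R(x)\le\Big(\frac{\theta}{1-\theta}+o(1)\Big)\|x\|, \tag{8}$$

*and there is $K\ge1$ such that*

$$\tfrac{\theta^2}{4}\,r(\|x\|^2)-O(\|x\|^2)\le R(x)\le K\,r(\|x\|^2)+O(\|x\|^2). \tag{9}$$

*Proof.* We have $\|B_x-I\|=O(\|x\|)$ and $\|b_x-v\|=O(\|x\|^2)$. For $y\in S_x(\varepsilon)$, taking $z=0$ in the definition of $\Gamma$ gives

$$\varphi(y)+\|y\|_{B_x}^2\le\varepsilon+\langle b_x-v,y\rangle. \tag{10}$$

Since $\varphi\ge0$, it follows that

$$\|y\|_{B_x}\le\sqrt\varepsilon+O(\|x\|^2). \tag{11}$$

If $\varepsilon\le K\|x\|^2$, every $y\in S_x(\varepsilon)\cup S(\varepsilon)$ is therefore $O(\|x\|)$. For such $y$,

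$$(b_x-B_xy)-(v-y)=O(\|x\|^2).$$

Applying Lemma 9 of the appendix in both directions proves (7).

For admissible $y$, (11) gives $\|y\|_{B_x}\le\theta\|y-x\|_{B_x}+O(\|x\|^2)$. This proves (8), and shows that $\mathcal A(x)\subseteq S_x(K\|x\|^2)$ for some $K\ge1$.

If $y\in S_x(\theta^2\|x\|^2/4)$, then (11) gives $\|y-x\|_{B_x}\ge(1-\theta/2-o(1))\|x\|\ge\|x\|/2$. Hence $S_x(\theta^2\|x\|^2/4)\subseteq\mathcal A(x)$. The two inclusions, (7) and the monotonicity of $r(\varepsilon)/\varepsilon$ yield (9). □

The next two propositions describe $S(\varepsilon)$ at the scales $\varepsilon$ and $\sqrt\varepsilon$.

**Proposition 2.**

*(a) The point $x_*$ is flat iff $P$ is affine near $v$. In that case it is also asymptotically flat.*

*(b) If $x_*$ is flat, then $r(\varepsilon)\le\varepsilon/\zeta$ for all $\varepsilon\ge0$. Otherwise, $r(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\downarrow0$.*

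*Proof.* (a) Let $x_*$ be flat, so that $N\subseteq T^\perp$. Write a small vector as $h=h_1+h_2$ with $h_1\in T$ and $h_2\in T^\perp$. Then $h_1\in C$, and $v+h_2\in N$ is orthogonal to $h_1$. Hence $v+h_2\in N_C(h_1)$, which means $P(v+h)=h_1$.

Conversely, suppose that $P(v+h)=Jh$ for small $h$, with $J$ linear, and let $T$ be the range of $J$. Then $C$ contains a neighborhood of $0$ in $T$. For small $h$, the normal vector $v+h-Jh$ at $Jh$ is therefore orthogonal to $T$. It follows that $v\perp T$ and that $J$ is the orthogonal projector onto $T$. For small $z\in T^\perp$ we get $P(v+z)=0$, that is, $v+z\in N$.

(b) Let $x_*$ be flat, and decompose $y\in C$ as $y_1+y_2\in T\oplus T^\perp$. The inequalities $\langle v+z,y\rangle\le0$, for $z\in T^\perp$ with $\|z\|\le\zeta$, give $\varphi(y)\ge\zeta\|y_2\|$. Since $\varphi$ vanishes on the $\zeta$-ball of $T$, we also have $\varphi^*(-y)\ge\zeta\|y_1\|$. By (6), $r(\varepsilon)\le\varepsilon/\zeta$.

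For the second assertion, put

$$F:=\partial\varphi^*(0)=\{y\in C:\langle v,y\rangle=0\},\qquad D:=(N-v)-F.$$

Note that $\partial\varphi(0)=N-v$, and that $\langle z,y\rangle\le0$ for $z\in N-v$ and $y\in F$.

We first show that $0\in\operatorname{int}D$ implies flatness. If $0\notin\operatorname{ri}F$, some functional $\langle a,\cdot\rangle$ is nonnegative and not identically zero on $F$. Let $e$ be the projection of $a$ onto the closed cone generated by $F$. Then $\langle e,y\rangle\ge\langle a,y\rangle\ge0$ on $F$, so $e\ne0$. Also $\langle e,z\rangle\le0$ on $N-v$. Thus $\langle e,\cdot\rangle\le0$ on $D$, a contradiction. Hence $0\in\operatorname{ri}F$. With $T=\operatorname{span}F$, we get $N-v\subseteq T^\perp$. The condition $0\in\operatorname{int}D$ then forces $N-v$ to contain a neighborhood of $0$ in $T^\perp$, so $x_*$ is flat.

Suppose now that $x_*$ is not flat. Then $0\notin\operatorname{int}D$, so some unit vector $e$ satisfies $\langle e,\cdot\rangle\le0$ on $\partial\varphi(0)$ and $\langle-e,\cdot\rangle\le0$ on $\partial\varphi^*(0)$. The support function of a subdifferential is the closure of the directional derivative [17, Theorem 23.2]. Given $\eta\in(0,1/8)$, we can therefore find $e_1,e_2$ with

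$$\|e_1-e\|\le\eta,\qquad\|e_2+e\|\le\eta,\qquad\varphi'(0;e_1)<\eta,\qquad(\varphi^*)'(0;e_2)<\eta.$$

For all small $t>0$ we have $te_1\in C$ and, by (5), $\Gamma(te_1,v+te_2)\le3\eta t$. Lemma 9 provides $y\in S(3\eta t)$ with $\|y-te_1\|\le3\eta t$. Thus $r(3\eta t)\ge(1-4\eta)t\ge t/2$. So $\liminf_{\varepsilon\downarrow0}r(\varepsilon)/\varepsilon\ge1/(6\eta)$, and $\eta$ is arbitrary. □

**Proposition 3.**

*(a) If $t_j\downarrow0$ and $\varphi_{t_j}\to\psi$ epigraphically, then, in the Hausdorff distance,*

$$S(t_j^2)/t_j\ \longrightarrow\ E_\psi:=\{y:\psi(y)+\psi^*(-y)+\|y\|^2\le1\}.$$

*(b) We have $E_\psi=\{0\}$ iff $\psi$ is the indicator of a subspace. Hence $r(\varepsilon)=o(\sqrt\varepsilon)$ iff $x_*$ is asymptotically flat.*

*(c) If $P$ has a Jacobian $J$ at $v$, then $S(\varepsilon)/\sqrt\varepsilon$ converges, as $\varepsilon\downarrow0$, to the ellipsoid*

$$\big\{\,[2J(I-J)]^{1/2}z:\ \|z\|\le1\,\big\}.$$

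*Proof.* (a) By (6), $S(t_j^2)/t_j=E_{\varphi_{t_j}}$, and these sets lie in the unit ball. The lower limit inequality of epi-convergence, applied to $\varphi_{t_j}$ and to its conjugate, shows that their cluster points lie in $E_\psi$.

Conversely, let $\psi(y)+\psi^*(-y)+\|y\|^2<1$. By convexity, such points are dense in $E_\psi$. Choose $y_j\to y$ and $z_j\to-y$ with $\varphi_{t_j}(y_j)\to\psi(y)$ and $(\varphi_{t_j})^*(z_j)\to\psi^*(-y)$. By (5), $\Gamma(t_jy_j,v+t_jz_j)\le t_j^2$ for large $j$. Lemma 9 gives a point of $S(t_j^2)$ within $\frac32t_j\|y_j+z_j\|=o(t_j)$ of $t_jy_j$.

(b) If $\psi=\iota_T$, then $\psi^*=\iota_{T^\perp}$ and $E_\psi=\{0\}$.

Conversely, let $E_\psi=\{0\}$. Scaling towards the origin shows that $\operatorname{dom}\psi\cap(-\operatorname{dom}\psi^*)=\{0\}$. Take $a\in\operatorname{dom}\psi$ and $s>0$. Write $-sa=p+q$, where $p=\operatorname{prox}_\psi(-sa)$ and $q\in\partial\psi(p)$. Then

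$$\frac{sa+p}{1+s}=-\frac{q}{1+s}\in\operatorname{dom}\psi\cap(-\operatorname{dom}\psi^*).$$

So $q=0$, and $-sa=p$ minimizes $\psi$. Thus $\psi(-sa)=0$ for all $a\in\operatorname{dom}\psi$ and $s>0$. Applying this twice shows that the convex set $\operatorname{dom}\psi$ is a subspace on which $\psi$ vanishes. The last assertion follows from (a) and Remark 2.

(c) Here $\psi$ is unique and $\operatorname{prox}_\psi=J$. A proximal map is the nonexpansive gradient of a convex function, so $J$ is symmetric with eigenvalues $j_i\in[0,1]$. In an orthonormal eigenbasis,

$$\psi(y)=\sum_i\frac{1-j_i}{2j_i}\,y_i^2,\qquad\psi^*(y)=\sum_i\frac{j_i}{2(1-j_i)}\,y_i^2, \tag{12}$$

where a zero denominator imposes $y_i=0$. Therefore

$$\psi(y)+\psi^*(-y)+\|y\|^2=\sum_i\frac{y_i^2}{2j_i(1-j_i)},$$

and (a) applies. □

We can now say how accurate an admissible point must be.

**Theorem 4.** *Let Assumption 1 hold and let $\theta\in(0,1)$.*

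*(a) If $x_*$ is flat, then $R(x)=O(\|x\|^2)$. Otherwise, $R(x)/\|x\|^2\to\infty$.*

*(b) We have $R(x)=o(\|x\|)$ iff $x_*$ is asymptotically flat.*

*(c) If $P$ has a Jacobian $J$ at $v$, put $\chi:=\|2J(I-J)\|^{1/2}\in[0,1/\sqrt2]$. Then*

$$\limsup_{C\ni x\to0}\frac{R(x)}{\|x\|}=\rho:=\frac{\theta\chi}{1-\theta\chi}. \tag{13}$$

*Proof.* Since $C$ is convex and is not a single point, $\|x\|$ takes all small positive values on $C$. Parts (a) and (b) thus follow from (9) and Propositions 2(b) and 3(b).

In (c), Proposition 3(c) gives $r(\varepsilon)=(\chi+o(1))\sqrt\varepsilon$. For admissible $y$, apply (7) with $\varepsilon=\theta^2\|y-x\|_{B_x}^2$, which is $O(\|x\|^2)$ by (8). We obtain

$$\|y\|\le(\theta\chi+o(1))(\|y\|+\|x\|)+O(\|x\|^2).$$

So the upper limit is at most $\rho$.

For the reverse inequality, assume $\chi>0$. Let $e$ be a unit vector such that $\pm\chi e$ lie in the ellipsoid of Proposition 3(c). For small $x\in C\setminus\{0\}$, choose $e_x\in\{e,-e\}$ with $\langle e_x,x\rangle\le0$. Since $\theta\chi<1$, the equation

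$$t=\theta\|t\chi e_x-x\| \tag{14}$$

has a unique solution $t=t(x)$, and $\theta\|x\|\le t\le\theta\|x\|/(1-\theta\chi)$.

Fix $\lambda\in(0,1)$. By Proposition 3(c) and (7), there is $y\in S_x(\lambda^2t^2)$ with $y=\lambda t\chi e_x+o(\|x\|)$. For small $x$ this point is admissible, because

$$\theta\|y-x\|_{B_x}\ge t-\theta\chi(1-\lambda)t-o(t)\ge\lambda t.$$

Letting $\lambda\uparrow1$ shows that $\operatorname{dist}(t\chi e_x,\mathcal A(x))=o(\|x\|)$. We can thus select

$$Y(x)\in\mathcal A(x),\qquad Y(x)=t(x)\chi e_x+o(\|x\|).$$

The point $x'=Y(x)\in C$ is nonzero, tends to $0$, and has direction $e_x+o(1)$. Hence $e_{x'}=-e_x$, and (14) at $x'$ reads $t(x')=\theta\big(t(x')\chi+\|x'\|\big)+o(\|x'\|)$. Therefore

$$\frac{\|Y(Y(x))\|}{\|Y(x)\|}\longrightarrow\rho, \tag{15}$$

which completes the proof. □

In the original variables, $J$ is the Jacobian of the $H$-metric projection at $x_*-H^{-1}\nabla f(x_*)$. Equivalently, let $\kappa_i$ be the eigenvalues of the quadratic form $2\psi$ relative to $H$ on $\operatorname{dom}\psi$. They compare the curvature of $C$, weighted by the multiplier, with that of $f$. By (12), the nonzero eigenvalues of $J$ are $1/(1+\kappa_i)$. Thus

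$$\chi=\max_i\frac{\sqrt{2\kappa_i}}{1+\kappa_i}, \tag{16}$$

with $\chi=0$ if $\operatorname{dom}\psi=\{0\}$. The loss is greatest when the two curvatures are equal.

We turn to Algorithm 1. The line search needs attention, because an admissible point can be much closer to $x_*$ than $x_k$ and still have a larger objective value.

**Theorem 5.** *Let Assumption 1 hold, let $\theta\in(0,1)$ and $\tau\in(0,1/2)$, and put $\sigma:=(1-\tau)(1-\theta^2)$. The following hold for all $x_0\in C\setminus\{x_*\}$ close enough to $x_*$.*

*(a) Let $x_*$ be asymptotically flat. Then every run stops at $x_*$ or converges to it. If $M\ge2$ or $\sigma>1/2$, then $\alpha_k=1$ eventually and the convergence is Q-superlinear; it is Q-quadratic if $x_*$ is flat. For every $M\ge1$, there is $m=m(\theta,\tau)$ such that $\|x_{k+m}\|=o(\|x_k\|)$, and $\|x_{k+m}\|=O(\|x_k\|^2)$ if $x_*$ is flat.*

*(b) If $x_*$ is not flat, some run converges to $x_*$ with $\|x_{k+1}\|/\|x_k\|^2\to\infty$. If $x_*$ is not asymptotically flat and $P$ is directionally differentiable at $v$, some run converges to $x_*$ with $\liminf_k\|x_{k+1}\|/\|x_k\|>0$.*

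*(c) Let $P$ be differentiable at $v$, with $0<\theta\chi<1/2$. Suppose that $\sigma>1/2$ or that $M\ge M_0$, where $M_0$ depends only on $\theta,\tau,\chi$. Then every run stops at $x_*$ or satisfies $\limsup_k\|x_{k+1}\|/\|x_k\|\le\rho<1$. For some run, $\|x_{k+1}\|/\|x_k\|\to\rho$.*

*Proof.* We begin with estimates that hold whenever $\varrho:=\limsup_{x\to0}R(x)/\|x\|<1$. Put $\delta_k=-\langle\nabla f(x_k),d_k\rangle$ and $\beta_k=\|d_k\|^2_{B_{x_k}}$. Taking $z=x_k$ in (3) gives $\delta_k\ge(1-\theta^2)\beta_k$, as in [10]. By Taylor's formula and $f_{\max}\ge f(x_k)$, condition (4) holds whenever

$$\tfrac{\alpha}{2}\beta_k\big(1+O(\|x_k\|)\big)\le(1-\tau)\delta_k. \tag{17}$$

Near $0$, therefore, $\alpha_k\ge\sigma/2$, and $\alpha_k=1$ if $\sigma>1/2$. Since $\|y_k\|\le\frac{1+\varrho}{2}\|x_k\|$ near $0$, we get

$$\|x_{k+1}\|\le q\|x_k\|,\qquad q:=1-\sigma(1-\varrho)/4<1. \tag{18}$$

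So the run stays near $0$, and it either stops at $0$ or converges to $0$.

On $C$ we have $f(y)=\varphi(y)+\frac12\|y\|^2+O(\|y\|^3)$. Hence $f(x_j)\ge\|x_j\|^2/3$. Since $\beta_k\le(4+o(1))\|x_k\|^2$, inequality (10) also gives

$$f(y_k)\le\theta^2\beta_k+O(\|x_k\|^3)\le4\|x_k\|^2.$$

If the unit step is rejected, then (17) fails for $\alpha=1$, so $\tau\delta_k\le(1-\tau)\delta_k\le3\|x_k\|^2$. The rejection then implies $f_{\max}<f(y_k)+\tau\delta_k\le7\|x_k\|^2$. We conclude that

$$\alpha_k=1\quad\text{if }\ \|x_j\|\ge5\|x_k\|\ \text{ for some }j\text{ with }\max\{0,k-M+1\}\le j\le k. \tag{19}$$

(a) Here $\varrho=0$, so $y_k=o(\|x_k\|)$ and $\beta_k=(1+o(1))\|x_k\|^2$. We show that the unit step cannot be rejected many times in a row. Put

$$s_k:=\frac{\varphi(x_k)}{\|x_k\|^2}\ge0,\qquad s_k':=\frac{\varphi(y_k)}{\|x_k\|^2}.$$

By (10), $s_k'\le\theta^2+o(1)\le1$ for large $k$. From $-\nabla f(x_k)=v-x_k+O(\|x_k\|^2)$ we obtain

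$$\delta_k=\big(1+s_k-s_k'+o(1)\big)\|x_k\|^2.$$

If $k$ is large and the unit step is rejected, the failure of (17) gives

$$s_k'-s_k\ge1-\frac1{2(1-\tau)}-o(1)\ge\gamma:=\tfrac12-\tau.$$

In particular, $s_k\le1$. Since $\varphi$ is affine on $C$ and $\|x_{k+1}\|\le\|x_k\|$, we also get

$$s_{k+1}\ge s_k+\alpha_k(s_k'-s_k)\ge s_k+\sigma\gamma/2.$$

Fix an integer $m>1+2/(\sigma\gamma)$. Then every $m$ consecutive late iterations include a unit step. Together with (18) and Theorem 4, this proves the $m$-step estimates.

After a late unit step, $\|x_k\|\ge5\|x_{k+1}\|$. If $M\ge2$, then (19) and induction show that all later steps are unit steps. The same holds if $\sigma>1/2$. Theorem 4 now gives the one-step rates.

(b) A run for a smaller value of $\theta$ is also a run for $\theta$, so we may assume $\theta\le1/4$. By (8), $R(x)\le0.4\|x\|$ near $0$, and (18) applies. Choose $y_k$ with $\|y_k\|\ge R(x_k)/2$. Considering $\alpha_k=1$ and $\alpha_k\le1/2$ separately gives

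$$\|x_{k+1}\|\ge\min\{R(x_k)/2,\ 0.3\|x_k\|\}.$$

The first assertion follows from Theorem 4(a). For the second, $\psi$ is unique and $E_\psi\ne\{0\}$, so $r(\varepsilon)/\sqrt\varepsilon$ has a positive limit. By (9), $\liminf_{x\to0}R(x)/\|x\|>0$.

(c) Here $\varrho=\rho<1$. Choose $M_0$ with $q^{M_0-1}\le1/5$. By (17)–(19), $\alpha_k=1$ eventually, and (13) gives the upper bound.

Now take $y_k=Y(x_k)$. No iterate vanishes, since $0<\|y_k\|<\|x_k\|$ and either $\alpha_k=1$ or $\alpha_k\le1/2$. By (15), the ratio tends to $\rho$. □

**Remark 3.** (i) *The exception for $M=1$ is necessary.* Let $\sigma<1/2$ and $M=1$, as in the Newton experiments of [10]. Take $C=[-1,1]\times[0,1]$ and $f(s,h)=\frac12(s^2+h^2)+h$. The solution $0$ is flat.

Choose $a\in(0,\theta^2)$ with $(1-\tau)(1-a)<1/2$. At $x=(s,0)$ with small $s\ne0$, the point $(0,as^2)$ has gap $as^2+a^2s^4$ and is admissible. Here $\delta=(1-a)s^2$ and $\beta\ge s^2$, so the unit step is rejected and the error is at best halved. On the other hand, at any $x\ne0$, a point $(s',0)$ with sufficiently small $s'\ne0$ is admissible and passes (4) with $\alpha=1$. Alternating these two choices gives a run that is not Q-superlinear.

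(ii) *Every order in $[1,2)$ occurs.* Keep this $f$ and let $C=\{(s,h):h\ge|s|^p\}$, with $p>1$ and $p'=p/(p-1)$. On $C$, the function in (6) equals

$$h+c_p|s|^{p'}(1+h)^{1-p'}+s^2+h^2$$

for some $c_p>0$. Thus $r(\varepsilon)\asymp\varepsilon^{1/\min\{p,p'\}}$, and (9) gives $R(x)\asymp\|x\|^{2/\min\{p,p'\}}$.

(iii) *When a fourth-order tolerance is needed.* Suppose that we want all points of $S_x(\varepsilon(x))$ to be $O(\|x\|^2)$. At a flat point, $\varepsilon(x)=O(\|x\|^2)$ suffices, by (7) and Proposition 2. In the second case of Theorem 5(b) we have $r(\varepsilon)\asymp\sqrt\varepsilon$. Applying (7) to $\min\{\varepsilon(x),\|x\|^2\}$ then shows that $\varepsilon(x)=O(\|x\|^4)$ is necessary.

## 3 Applications

We return to the original variables and use Remark 2(iii). By *local runs* we mean runs of Algorithm 1 started sufficiently close to $x_*$.

### 3.1 Polyhedra

On polyhedra there is no case between quadratic and linear convergence.

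**Corollary 6.** *Let $C$ be polyhedral, let Assumption 1 hold, and let $M\ge2$. If $-\nabla f(x_*)\in\operatorname{ri}N_C(x_*)$, then all local runs stop at $x_*$ or converge to it Q-quadratically. Otherwise, some local run converges to $x_*$ only linearly.*

*Proof.* Let $\mathcal K$ be the critical cone, that is, the set of tangent directions at $x_*$ orthogonal to $\nabla f(x_*)$. For small $h$,

$$P(x_*-\nabla f(x_*)+h)=x_*+P_{\mathcal K}(h);$$

see [8, Theorem 4.1.1]. The cone $\mathcal K$ is the normal cone to $N_C(x_*)$ at $-\nabla f(x_*)$. It is therefore a subspace iff the stated condition holds. In that case $x_*$ is flat by Proposition 2(a). Otherwise the unique blow-up $P_{\mathcal K}$ is not linear. Apply Theorem 5(a) and (b). □

### 3.2 The spectrahedron

Let $C=\{X\in\mathbb S^p:X\succeq0,\ \operatorname{tr}X=1\}$ with $p\ge2$. At a stationary point $X_*$ we can write $\nabla f(X_*)=\nu I+W$, with $W\succeq0$ and $WX_*=0$. Strict complementarity means $X_*+W\succ0$. Here it does not give a superlinear rate at singular solutions.

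**Corollary 7.** *Let Assumption 1 hold at $X_*$.*

*(a) If $X_*\succ0$, then $X_*$ is flat. If $X_*$ is singular, some local run converges to it only linearly.*

*(b) Under strict complementarity, the worst-case one-step factor is given by (13) and (16). The $\kappa_i$ are the eigenvalues of the form $D\mapsto2\langle W,DX_*^\dagger D\rangle$ relative to $\nabla^2f(X_*)$ on the subspace*

$$T=\{D\in\mathbb S^p:\ \operatorname{tr}D=0,\ \ b^\top Db=0\text{ for all }b\in\ker X_*\}.$$

*Proof.* (a) If $X_*\succ0$, take the traceless matrices as the subspace in Definition 2.

Otherwise, choose orthonormal $a,b$ with $X_*a=\lambda a$, $Wa=0$, $X_*b=0$ and $Wb=\mu b$, where $\lambda>0$ and $\mu\ge0$. Put $U=X_*-\nabla f(X_*)$ and $V=ab^\top+ba^\top$. The projection commutes with orthogonal conjugation. Rotating in the plane of $a$ and $b$, and using nonexpansiveness, we obtain

$$P\big(U+t(\lambda+\mu)V\big)=X_*+t\lambda V+O(t^2). \tag{20}$$

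If $\mu>0$, every blow-up multiplies $V$ by $\lambda/(\lambda+\mu)\in(0,1)$, so it is not a projector.

If $\mu=0$, put $D=bb^\top-aa^\top$. Then $P(U+tD)=X_*+tD$ for $0\le t\le\lambda$, so every blow-up fixes $D$. It cannot fix $-D$, because each of its values $D'$ satisfies $b^\top D'b\ge0$. Hence it is not linear.

In both cases $X_*$ is not asymptotically flat. The difference quotients of $P$ in a fixed direction are bounded semialgebraic functions of $t$, so they converge as $t\downarrow0$. Theorem 5(b) applies.

(b) We have $P(U')=(U'+\nu'I)_+$, where $\nu'$ is chosen to make the trace equal to one. The matrix $U+\nu I=X_*-W$ is nonsingular, so the positive part is smooth near it. The derivative of the trace with respect to $\nu'$ is $\operatorname{rank}X_*>0$. By the implicit function theorem, $P$ is differentiable at $U$.

Split matrices into blocks along the range and kernel of $X_*$. On block-diagonal directions, the formula for $P$ shows that the Jacobian extracts the traceless part of the first block. On off-diagonal directions it is given by (20). Formula (12), in the Frobenius metric, yields $\psi(D)=\langle W,DX_*^\dagger D\rangle+\iota_T(D)$. □

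For the least squares objective $\frac12\|AX-Z\|_F^2$ of [10], the Hessian form is $\|AD\|_F^2$. If $A^\top A=I$ and the solution is singular and strictly complementary, then

$$\chi=\max_{i,j}\frac{\sqrt{2\lambda_i\mu_j}}{\lambda_i+\mu_j},$$

where $\lambda_i$ and $\mu_j$ are the positive eigenvalues of $X_*$ and $W$.

### 3.3 Linear perturbations of the objective

We finally ask which cases are typical. Let $C$ be compact, and let $\nabla^2f$ be locally Lipschitz on $\mathbb R^n$ and positive definite on $C$. For $c\in\mathbb R^n$, let $x(c)$ be the minimizer of $f-\langle c,\cdot\rangle$ over $C$. Let $\mathcal Q$ and $\mathcal S$ be the sets of $c$ for which $x(c)$ is, respectively, flat and asymptotically flat for the perturbed problem. These are the quadratic and superlinear cases of Theorem 4.

**Theorem 8.** *Under these assumptions:*

*(a) Formula (13) applies for almost every $c$.*

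*(b) $\mathcal Q=\operatorname{int}\mathcal S$.*

*(c) If $C$ is semialgebraic, then $\mathcal S$ has full measure iff $C$ is a polytope.*

*(d) For $C$ in a dense $G_\delta$ subset of the space of compact convex sets with the Hausdorff metric, $\mathcal S$ has full measure for every such $f$.*

*Proof.* The map $c\mapsto u:=x(c)+c-\nabla f(x(c))$ is Lipschitz, by strong convexity. Its inverse $u\mapsto u-P(u)+\nabla f(P(u))$ is also Lipschitz. It therefore preserves open sets and null sets, and we may argue with $u$ and $P$. Part (a) is then Rademacher's theorem. Recall that, where it exists, the Jacobian $DP$ is symmetric with spectrum in $[0,1]$.

(b) By Proposition 2(a), $\mathcal Q$ is open and contained in $\mathcal S$. Suppose that all blow-ups of $P$ at all points of an open ball $\Omega$ are orthogonal projectors. We must show that $P$ is affine on $\Omega$.

The bounded function $\omega:=\operatorname{div}P=\operatorname{tr}DP$ is integer-valued almost everywhere in $\Omega$. We claim that it is almost everywhere constant.

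Suppose that $\omega$ is not almost everywhere constant on some ball in $\Omega$. The interior of that ball contains two Lebesgue points with different integer values. Slide a small closed ball along the segment between them. By continuity, at some position the mean of $\omega$ over it belongs to $\mathbb Z+\frac12$. On this smaller ball, $\omega$ is again not almost everywhere constant.

Iterating gives nested closed balls with centers $u_j$ and radii $t_j\to0$, on each of which the mean belongs to $\mathbb Z+\frac12$. Let $u\in\Omega$ be their common point. Along a subsequence, $(u_j-u)/t_j$ converges, and $[P(u+t_j\,\cdot)-P(u)]/t_j$ converges locally uniformly to an orthogonal projector $J$. The divergence theorem expresses each mean as a boundary integral of the rescaled map. So the means converge to $\operatorname{tr}J\in\mathbb Z$, a contradiction. This proves the claim.

Now $P=\nabla g$, where $g(u)=\frac12\|u\|^2-\frac12\operatorname{dist}(u,C)^2$, and $\Delta g$ is constant on $\Omega$ in the sense of distributions. By Weyl's lemma, $g$ is smooth there and the entries of $DP$ are harmonic. Since $DP$ is an orthogonal projector, $\|DP\|_F^2=\operatorname{tr}DP$ is constant. Hence

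$$0=\Delta\|DP\|_F^2=2\sum_{i,j}\|\nabla(DP)_{ij}\|^2,$$

and $P$ is affine on $\Omega$.

(c) The projection onto a polytope is piecewise affine, so $\mathcal Q$ has full measure.

Conversely, let $C$ be semialgebraic and let $\mathcal S$ have full measure. The semialgebraic map $P$ is of class $C^1$ on a dense open set with finitely many components [21]. On this set, $DP$ is a projector almost everywhere, hence everywhere by continuity. By (b), $P$ is affine on each component. At every point of $\mathbb R^n$, then, $P$ agrees with one of finitely many distinct affine maps.

For each pair of these maps, choose a hyperplane containing the points where they coincide. On each open cell of the resulting arrangement, connectedness forces $P$ to agree with a single map. Thus $C=P(\mathbb R^n)$ is a finite union of polyhedra. Being compact and convex, it is a polytope.

(d) Write $P_C$ to show the dependence on $C$. For integers $\ell\ge1$, put

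$$I_\ell(C):=\int_{\|u\|\le\ell}\big(\operatorname{tr}DP_C-\|DP_C\|_F^2\big)\,du.$$

The integrand is nonnegative, and it vanishes exactly where $DP_C$ is a projector. If $C_j\to C$, then $P_{C_j}\to P_C$ locally uniformly, so the Jacobians converge weakly in $L^2$ on balls. Hence $I_\ell$ is upper semicontinuous.

The set $\{C:I_\ell(C)<1/\ell\}$ is therefore open. It is dense because it contains all polytopes. By Baire's theorem, the intersection of these sets is a dense $G_\delta$. Since $I_\ell$ is nondecreasing in $\ell$, all $I_\ell$ vanish on this intersection. □

**Remark 4.** A typical convex body is smooth and strictly convex [13]. For $n\ge2$, no solution on its boundary is flat. By (d), the worst admissible error at almost every boundary solution is then superlinear but not quadratic. In particular, semialgebraicity cannot be dropped from (c). The geometric content of (d) is close to the theorems of Zamfirescu [22] and Schneider [19] on the curvatures of typical convex bodies.

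## 4 Final remarks

The constant $\theta$ in (3) does not act as an ordinary forcing term. Under Assumption 1, its effective value is $\theta\chi$ wherever the projection is differentiable. At flat solutions, keeping $\theta$ fixed does not reduce the quadratic order of Newton's method, provided that $\tau<1/2$ and $M\ge2$. At singular solutions on the spectrahedron, no fixed $\theta>0$ guarantees more than linear convergence.

Our upper bounds hold for every inner solver that enforces (3). Our lower bounds describe what the test permits, and a particular solver may return better points. We have not estimated the number of inner iterations.

## A Auxiliary lemma

The following lemma transfers an approximate solution to a different subproblem without increasing the tolerance. Its constant depends on neither $\varepsilon$ nor $C$.

**Lemma 9.** *Let $\hat y\in C$ and $\Gamma(\hat y,\hat w)\le\varepsilon$. For every symmetric positive definite $B$ and every $b\in\mathbb R^n$, there is $y\in C$ such that*

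$$\Gamma(y,b-By)\le\varepsilon\qquad\text{and}\qquad\|y-\hat y\|_B\le\tfrac32\,\|b-B\hat y-\hat w\|_{B^{-1}}.$$

*Proof.* Multiply primal vectors by $B^{1/2}$ and dual vectors by $B^{-1/2}$. This reduces the claim to $B=I$. Put $h=b-\hat y-\hat w$ and $\eta=\|h\|$. We may assume $\eta>0$.

Let $\lambda=\min\{1,\eta/(2\sqrt\varepsilon)\}$, with $\lambda=1$ if $\varepsilon=0$. Define

$$u=\hat y+\hat w+h/\lambda,\qquad y'=P(u),\qquad w'=u-y',\qquad p=y'-\hat y,\qquad q=w'-\hat w.$$

Then $p+q=h/\lambda$. Since $\langle w',p\rangle\ge0$ and $\langle\hat w,p\rangle\le\varepsilon$, we have

$$-\varepsilon\le\langle p,q\rangle\le\tfrac14\|p+q\|^2=\frac{\eta^2}{4\lambda^2}.$$

The first inequality gives $\|p\|^2\le\varepsilon+\|p\|\eta/\lambda$, so $\|p\|\le\sqrt\varepsilon+\eta/\lambda$.

Set $y=\hat y+\lambda p\in C$ and $w=\hat w+\lambda q$. Then $w=b-y$, and

$$\|y-\hat y\|\le\lambda\sqrt\varepsilon+\eta\le\tfrac32\eta.$$

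For every $z\in C$,

$$\begin{aligned}\langle w,z-y\rangle&=(1-\lambda)\langle\hat w,z-\hat y\rangle+\lambda\langle w',z-y'\rangle+\lambda(1-\lambda)\langle p,q\rangle\\&\le(1-\lambda)\Big(\varepsilon+\frac{\eta^2}{4\lambda}\Big).\end{aligned}$$

The last expression is $0$ if $\lambda=1$, and it is $(1-\lambda^2)\varepsilon$ otherwise. Hence $\Gamma(y,b-y)\le\varepsilon$. □
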